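# Optimal Last-Iterate Learning in Two-Player Zero-Sum Markov Games with Observed Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two players who learn an unknown zero-sum Markov game by playing it. They observe the states, each other's past actions and noisy rewards, but they exchange no messages and share no randomness. We require that, with high probability, the strategies played at *every* time $t$ be close to equilibrium. For episodic games with horizon $H$, $S$ states, $A$ and $B$ actions and arbitrary transitions, we give an algorithm whose Nash gap in episode $t$ is $\tilde O(\sqrt{H^3SAB/t})$, up to a term of order $1/t$. This is optimal in $t$, $H$ and $S$ up to logarithms. A second algorithm attains $\tilde O(\sqrt{H^4S^2AB/t})$ and solves only polynomially many linear programs per episode. We obtain the same rate in $t$ for games with linear payoffs, and for stationary policies along one trajectory of an irreducible discounted game. The algorithms mix an exploratory pair of strategies with the best pair certified so far, in the ratio of their certificates.

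## 1 Introduction

Most guarantees for self-play concern a policy that is selected or averaged after training. They allow the strategies used during training to be highly exploitable at arbitrarily late times. A *last-iterate* guarantee rules this out by bounding the Nash gap of the current strategies at all times.

This requirement conflicts with exploration. Suppose each player explores with probability $\epsilon$, so that the Nash gap stays of order $\epsilon$. They then explore together with probability $\epsilon^2$, and collecting $\epsilon^{-2}$ joint samples takes $\epsilon^{-4}$ rounds. This suggests a rate of $t^{-1/4}$, well short of the statistical limit $t^{-1/2}$.

Hait et al. (2026) asked whether observing the opponent's actions permits faster last-iterate convergence in zero-sum games, and attained $t^{-1/2}$ in matrix games. Markov games are harder, because an informative state may be reachable only through a long sequence of joint deviations. Cai et al. (2023) named convergence together with exploration as a major open problem. We settle the optimal exponent for Markov games with observed actions. Our results are as follows.

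- **Matrix Games.** When payoffs are linear in $d$ known features, the gap is $\tilde O(d/\sqrt t)$, whatever the number of actions (Theorem 2.4).
- **Markov Games.** With no reachability assumption, we obtain the leading term $\tilde O(\sqrt{H^3SAB/t})$ (Theorem 3.1). This matches, in every episode, the guarantee that Nash-VI (Liu et al., 2021) gives for its selected output. That algorithm of ours solves bimatrix games. Linear programs suffice at the cost of a factor $\sqrt{HS}$ (Theorem 3.2). In irreducible discounted games, stationary policies suffice (Theorem 3.3). To our knowledge, these are the first anytime $\tilde O(t^{-1/2})$ last-iterate rates for Markov games learned from sampled play.
- **Technical Contributions.** Consider a pair with certified gap $G$ whose play yields information of order $G^2$. If each player uses it with probability $\epsilon/G$, it costs $\epsilon$ and yields information of order $\epsilon^2$, however large $G$ is. Equilibria of an optimistic general-sum game are pairs of this kind. We show that logarithmically many constrained best responses also produce one.

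All rates are for self-play with observed actions. Cai et al. additionally ask for hidden actions and for best-responding to a stationary opponent, which we do not provide. In Theorems 3.1 and 3.2, the strategies use memory within an episode.

### 1.1 Related Literature

**Last-Iterate Rates in Matrix Games.** With hidden actions, Cai et al. (2023) proved the rate $\tilde O(t^{-1/8})$, and Fiegel et al. (2026) reached $\tilde O(t^{-1/4})$. With observed actions, Hait et al. (2026) reached $\tilde O(t^{-1/2})$, and Zhang (2026a) studied the minimax rate. We claim no improvement for unstructured matrix games.

**Last-Iterate Rates in Markov Games.** For irreducible games with hidden actions, Cai et al. (2023) proved the anytime rate $\tilde O(t^{-1/(9+\nu)})$ for every $\nu>0$. Without irreducibility they obtained a weaker, averaged guarantee. Chen et al. (2024) gave an $\tilde O(\epsilon^{-8})$ sample complexity under irreducibility, with stepsizes tuned to $\epsilon$. Zhang (2026b) has since pursued faster rates under bandit feedback.

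**Techniques Used Here.** The optimistic bimatrix games in Section 3.1 come from Bai and Jin (2020), and the bonus and its analysis follow Liu et al. (2021). The warm-up adapts Ménard et al. (2021). Policy certificates are due to Dann et al. (2019).

Mixing exploration with a good strategy appears in conservative bandits (Moradipari et al., 2020) and, with coupled players, in Fiegel et al. (2025). Our weights resemble inverse-gap weighting (Abe and Long, 1999).

Algorithm 2 starts from the optimistic pair of Loftin et al. (2021). Its steps are related to safe and restricted Nash responses (McCracken and Bowling, 2004; Johanson et al., 2007). We implement them with promised continuation values (Abreu et al., 1990).

**Organization.** Sections 2 and 3 give the algorithms and results for matrix games and Markov games. Section 4 proves the episodic results, and Section 5 concludes. The appendices contain the remaining proofs.

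## 2 Zero-Sum Matrix Games

Let $\mathcal X$ and $\mathcal Y$ be the sets of mixed strategies of player 1, who maximizes, and player 2, who minimizes. In round $t$ they choose $x_t\in\mathcal X$ and $y_t\in\mathcal Y$ as deterministic functions of past observations, and draw their actions independently. Both observe the two actions and a reward in $[0,1]$ whose law depends only on those actions. The expected reward is $V(x,y)$.

**Definition 2.1.** The Nash gap is $\mathrm{NG}(x,y)=\max_{x'}V(x',y)-\min_{y'}V(x,y')$.

The Nash gap is jointly convex. Throughout, *bilinear* means affine in each argument, $\delta\in(0,1)$ is the failure probability, and $\lesssim$ hides absolute constants. Ties are broken by a fixed rule, so both players compute the same quantities from their common observations.

### 2.1 Algorithm

All our algorithms share the following outer loop.

> **Algorithm 1: Certificate-Weighted Mixing.** For $t=1,2,\dots$:
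> 1. Compute a *proposal* $(\tilde x_t,\tilde y_t)$ and a *certificate* $G_t\ge0$ from past observations.
> 2. Choose $i\le t$ minimizing $G_i$. Set $\epsilon_t=G_i$ and $\theta_t=\epsilon_t/G_t$, with $0/0=1$.
> 3. Player 1 plays $x_t=(1-\theta_t)\tilde x_i+\theta_t\tilde x_t$. Player 2 independently plays $y_t=(1-\theta_t)\tilde y_i+\theta_t\tilde y_t$.

In the next statement, $\Phi$ is usually the Nash gap, and $U_k$ measures the information gained in round $k$.

**Proposition 2.2.** *Let $\Phi$ be convex and let $U_1,\dots,U_t$ be nonnegative and bilinear. Suppose that for all $k\le t$,*
$$\Phi(\tilde x_k,\tilde y_k)\le G_k,\qquad G_k^2\le\kappa\,U_k(\tilde x_k,\tilde y_k)+k^{-2}.\tag{1}$$
*Then*
$$\Phi(x_t,y_t)\le\frac{2}{\sqrt t}\Big(2+\kappa\sum_{k\le t}U_k(x_k,y_k)\Big)^{1/2}.$$

**Computing a Proposal.** Suppose we have bilinear confidence bounds $\underline V\le\overline V$, with minimax values $\underline v\le\overline v$. Define the *width* $W=\overline V-\underline V$, and let $\omega=\overline v-\underline v$. Each player has an optimistic loss $o_i$ and a pessimistic loss $p_i$:
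$$\begin{aligned}
o_1(x)&=\overline v-\min_y\overline V(x,y), & o_2(y)&=\max_x\underline V(x,y)-\underline v,\\
p_1(x)&=\underline v-\min_y\underline V(x,y), & p_2(y)&=\max_x\overline V(x,y)-\overline v.
\end{aligned}$$
Each loss is convex and has minimum zero.

Fix a tolerance $\eta>0$. A *response* of player 1 to $y$, with loss $\ell\in\{o_1,p_1\}$ and budget $\lambda$, is any $x$ such that
$$\ell(x)\le\lambda+\eta,\qquad W(x,y)\ge\max\{W(x',y):\ell(x')\le\lambda\}.\tag{2}$$
Responses of player 2 are defined in the same way. In a matrix game, a response is found by one linear program.

> **Algorithm 2: Doubling Responses.** Input: $\underline V,\overline V,\eta$.
> 1. If $\omega\le\eta$, return a pair with $p_1=p_2=0$, and $G=\eta$.
> 2. Choose $(x,y)$ with $o_1(x)=o_2(y)=0$. Set $\lambda=\omega$.
> 3. Compute each player's response to the other's current strategy, with the optimistic loss and budget $2\lambda$. If one response attains width at least $2\lambda$, that player adopts it, $\lambda$ is doubled, and this line is repeated.
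> 4. Let $\tilde x$ be a response to $y$, and then $\tilde y$ a response to $\tilde x$, both with the pessimistic loss and budget $2\lambda$. Return $(\tilde x,\tilde y)$ and $G=7\lambda$.

**Lemma 2.3.** *If line 3 is reached, it is executed at most $1+\log_2(\max W/\eta)$ times. The output satisfies*
$$\max_x\overline V(x,\tilde y)-\min_y\underline V(\tilde x,y)\;\le\;G\;\le\;\max\{\eta,\;28\,W(\tilde x,\tilde y)\}.\tag{3}$$
*This remains true if, after each adoption, the current pair is replaced by one whose width is no smaller and whose optimistic losses are larger by at most $\eta$.*

If $\underline V\le V\le\overline V$, the left side of (3) is at least $\mathrm{NG}(\tilde x,\tilde y)$. Thus the proposal's exploitability is controlled by the uncertainty met when its two strategies play each other.

### 2.2 Finite-Sample Analysis

Suppose $V(a,b)=\langle\phi(a,b),w\rangle$, where the features $\phi(a,b)\in\mathbb R^d$ are known, $\|\phi(a,b)\|\le1$ and $\|w\|\le\sqrt d$. Let $\phi_k$ and $R_k$ be the feature and reward in round $k$, and set
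$$\Lambda_t=I+\sum_{k<t}\phi_k\phi_k^\top,\qquad \hat w_t=\Lambda_t^{-1}\sum_{k<t}R_k\phi_k,\qquad b_t=\sqrt{d\log(2t/\delta)}+\sqrt d.$$
The entries of $\overline V$ and $\underline V$ are $\langle\phi,\hat w_t\rangle\pm b_t\|\phi\|_{\Lambda_t^{-1}}$, clipped to $[0,1]$.

**Theorem 2.4.** *Run Algorithm 1 with proposals from Algorithm 2 and $\eta=1/t$. With probability at least $1-\delta$, for all $t\ge1$,*
$$\mathrm{NG}(x_t,y_t)\lesssim\frac{d\log(4t/\delta)}{\sqrt t}.$$

The proof is in Appendix A.

## 3 Zero-Sum Markov Games

An episode starts at a fixed state $s_1$ and lasts $H$ steps. There are $S$ states, and the players have $A$ and $B$ actions. Each of the $N=HSAB$ tuples $\xi=(h,s,a,b)$ has an unknown next-state law $P(\cdot\mid\xi)$ and an unknown reward law on $[0,1]$ with mean $r(\xi)$. After each step, both players see both actions, the reward and the next state.

A pure strategy maps the episode's history of states and actions to an action. Now $\mathcal X$ and $\mathcal Y$ are the distributions over pure strategies, which are equivalent to behavioral strategies by Kuhn's theorem. The expected total reward $V(x,y)$ is bilinear. Definition 2.1 therefore applies, and it allows all history-dependent deviations.

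**Additional Notation.** Let $L_n=\log(16NSn^2/\delta)$. At the start of an episode, a tuple visited $n\ge1$ times has empirical estimates $\hat r,\hat P$ and uncertainty
$$u(\xi)=\min\{1,L_n/n\}.$$
For $n=0$, set $u=1$, $\hat r=0$ and $\hat P$ uniform. The uncertainty is nonincreasing in $n$. We write $Pf$ and $\hat Pf$ for expectations of $f$ at the next state, and $\widehat{\mathrm{Var}}f$ for its variance under $\hat P$. The number $C_0$ is a sufficiently large absolute constant. All value functions vanish at step $H+1$.

### 3.1 Algorithms

**Algorithm 3: Markov Proposals.** The algorithm begins with a warm-up. In each warm-up episode, compute
$$J_h(s)=\max_{a,b}\min\Big\{H,\;C_0H^2Su+\big(1+\tfrac1H\big)\hat PJ_{h+1}\Big\}.$$
While $J_1(s_1)>(HS)^{-2}$, the players use the maximizing joint actions. The first time this inequality fails, they switch permanently to Algorithm 1.

Proposals are computed backward in $h$. With $D_h=\overline V_h-\underline V_h$, set
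$$\beta=C_0\Big(\sqrt u+\sqrt{u\,\widehat{\mathrm{Var}}\,\overline V_{h+1}}+H^2Su\Big)+\frac{\hat PD_{h+1}}H,$$
$$\overline Q=\min\{H,\hat r+\hat P\overline V_{h+1}+\beta\},\qquad\underline Q=\max\{0,\hat r+\hat P\underline V_{h+1}-\beta\}.$$
At $(h,s)$, the proposal plays a Nash equilibrium of the bimatrix game in which player 1 maximizes $\overline Q$ and player 2 minimizes $\underline Q$. Let $\overline V_h(s)$ and $\underline V_h(s)$ be the expectations of $\overline Q$ and $\underline Q$ under this equilibrium. The certificate is $G=D_1(s_1)$.

Each player thus tosses one private coin per episode to choose between two Markov policies.

**Algorithm 4: Proposals from Linear Programs.** Bimatrix equilibria are PPAD-hard to compute (Chen et al., 2009). Coarse correlated equilibria, the usual substitute, require shared randomness to play. We use Algorithm 2 instead.

Let $r^\pm$ be $\hat r\pm C_0\sqrt u$ clipped to $[0,1]$, and define
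$$\underline P(s')=\Big(\hat P(s')-C_0\sqrt{\hat P(s')u}-C_0u\Big)_+,\qquad m=1-\sum_{s'}\underline P(s').$$
Consider the process that moves according to $\underline P$ and is stopped with the remaining probability $m$. Let $\underline V(x,y)$ and $\overline V(x,y)$ be its expected total rewards under
$$g^-=r^-\qquad\text{and}\qquad g^+=r^++(H-h)m.$$
Algorithm 4 is Algorithm 1 with proposals from Algorithm 2, applied to these bounds with $\eta=1/t$. Section 4.5 shows how to compute the responses.

### 3.2 Finite-Sample Analysis

**Theorem 3.1.** *If both players follow Algorithm 3, then with probability at least $1-\delta$, for all $t\ge1$,*
$$\mathrm{NG}(x_t,y_t)\lesssim L_t\sqrt{\frac{H^3SAB}{t}}+\frac{H^6S^4AB\,L_t^2}{t}.$$

**Theorem 3.2.** *If both players follow Algorithm 4, then with probability at least $1-\delta$, for all $t\ge1$,*
$$\mathrm{NG}(x_t,y_t)\lesssim L_t\sqrt{\frac{H^4S^2AB}{t}}.$$
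*Episode $t$ requires $\mathrm{poly}(H,S,A,B,t)$ arithmetic operations and linear programs, each with polynomially many variables and constraints.*

**Remark (Optimality).** If one player's actions have no effect, the game is a Markov decision process and the sum of the Nash gaps is the regret. The minimax expected regret over $T\ge HSA$ episodes is $\Omega(\sqrt{H^3SAT})$, provided $S,A$ exceed absolute constants and $H\gtrsim\log S$ (Domingues et al., 2021). Taking $\delta=1/T$ shows that the exponent $1/2$ is optimal. It also shows that the leading term in Theorem 3.1 is optimal up to logarithms and a factor $\sqrt{\min\{A,B\}}$.

Finally, consider a time-homogeneous game with discount factor $\gamma$, played along one trajectory. Assume that, under every pair of stationary policies, the expected time to reach any state from any other is at most $T_{\rm hit}$, where $T_{\rm hit}\ge1$. Here $L_t$ is defined with $N=SAB$.

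**Theorem 3.3.** *There is an algorithm that does not know $T_{\rm hit}$ and uses a pair of stationary policies at each step, with the following guarantee. With probability at least $1-\delta$, for all steps $t$ and from every initial state, the discounted Nash gap of the current pair is*
$$\lesssim\frac{L_t^{3/2}}{(1-\gamma)^3}\sqrt{\frac{T_{\rm hit}S^2AB}{t}}.$$

Appendix B gives the algorithm and the proof.

## 4 Proofs of Theorems 3.1 and 3.2: Balancing Certificates and Information

We first prove Proposition 2.2 and Lemma 2.3. We then bound the total information and verify condition (1) for each algorithm.

### 4.1 Analysis of the Outer Loop: Proof of Proposition 2.2

Convexity gives
$$\Phi(x_t,y_t)\le(1-\theta_t)\epsilon_t+\theta_tG_t\le2\epsilon_t.$$
Since $U_k$ is nonnegative and bilinear, $U_k(x_k,y_k)\ge\theta_k^2U_k(\tilde x_k,\tilde y_k)$. Hence
$$\epsilon_k^2=\theta_k^2G_k^2\le\kappa U_k(x_k,y_k)+k^{-2}.$$
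The sequence $\epsilon_k$ is nonincreasing, so summing gives $t\epsilon_t^2\le\kappa\sum_{k\le t}U_k(x_k,y_k)+2$. ∎

### 4.2 Analysis of the Inner Loop: Proof of Lemma 2.3

The key step shows that, when line 3 stops, each current strategy is half of a mixture with small pessimistic loss.

**Lemma 4.1.** *Let $\tau>0$, and suppose $W(x',y)\le\tau$ whenever $o_1(x')\le\tau$. Then some $y'$ satisfies*
$$p_2\Big(\frac{y+y'}2\Big)\le\frac{\tau+o_2(y)}2.$$
*The same holds with the players exchanged.*

*Proof.* Suppose $o_1(x)>\tau$. Mix $x$, with weight $\tau/o_1(x)$, into a strategy with $o_1=0$. The mixture has loss at most $\tau$. Since $W\ge0$, the hypothesis gives $W(x,y)\le o_1(x)$. Therefore every $x$ satisfies $W(x,y)\le\tau+o_1(x)$, and so
$$\overline V(x,y)=\underline V(x,y)+W(x,y)\le\underline v+o_2(y)+\tau+o_1(x).$$
By the minimax theorem,
$$\min_{y'}\max_x\big[\overline V(x,y)+\overline V(x,y')\big]=\max_x\big[\overline V(x,y)+\overline v-o_1(x)\big]\le2\overline v+\tau+o_2(y).$$
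Divide by two and subtract $\overline v$. For the other player, apply this argument to the bounds $-\overline V\le-\underline V$ with the roles exchanged. ∎

*Proof of Lemma 2.3.* The left side of (3) equals $\omega+p_1(\tilde x)+p_2(\tilde y)$. This settles the case $\omega\le\eta$.

Otherwise $\lambda\ge\omega>\eta$ throughout. We claim that whenever line 3 begins,
$$W(x,y)\ge\lambda,\qquad o_1(x)\le2\lambda,\qquad o_2(y)\le2\lambda.\tag{4}$$
Initially $\overline V(x,y)\ge\overline v$ and $\underline V(x,y)\le\underline v$, so (4) holds. After an adoption and the optional replacement, the width is at least $2\lambda$ and both losses are at most $2\lambda+2\eta\le4\lambda$. Thus (4) holds after doubling. The inequality $\lambda\le\max W$ bounds the number of executions.

When line 3 stops, (2) shows that Lemma 4.1 applies to both players with $\tau=2\lambda$. It gives mixtures $x^*=(x+x')/2$ and $y^*=(y+y')/2$ with pessimistic losses at most $2\lambda$. Using (2) twice, together with $W\ge0$,
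$$W(\tilde x,\tilde y)\ge W(\tilde x,y^*)\ge\tfrac12W(\tilde x,y)\ge\tfrac12W(x^*,y)\ge\tfrac14W(x,y)\ge\frac\lambda4.$$
Hence $G=7\lambda\le28W(\tilde x,\tilde y)$. Finally, $\omega+p_1(\tilde x)+p_2(\tilde y)\le\lambda+2(2\lambda+\eta)\le G$. ∎

### 4.3 Concentration and Total Information

For adapted random variables $Z_k\in[0,R]$, with probability at least $1-\delta/4$,
$$\sum_{k\le t}\mathbb E_{k-1}Z_k\le2\sum_{k\le t}Z_k+2R\log(4/\delta)\qquad\text{for all }t.\tag{5}$$
Indeed, $e^{-z}\le1-z/2$ on $[0,1]$, so $\exp\big(\sum_{k\le t}(\tfrac12\mathbb E_{k-1}Z_k-Z_k)/R\big)$ is a supermartingale. Ville's inequality gives (5).

Let $u_k$ be the uncertainty at the start of episode $k$, and define
$$U_k(x,y)=\mathbb E_{x,y}\sum_{h=1}^Hu_k(\xi_h),$$
where the expectation uses the true transitions. This function is nonnegative and bilinear. Let $V_h^*$ denote the minimax value function. Below, $C$ denotes absolute constants.

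**Lemma 4.2.** *With probability at least $1-\delta$, for all episodes, tuples and next states,*
$$|\hat r-r|\lesssim\sqrt u,\qquad|(\hat P-P)V^*_{h+1}|\lesssim\sqrt{u\,\widehat{\mathrm{Var}}\,V^*_{h+1}}+Hu,\tag{6}$$
$$|\hat P(s')-P(s')|\lesssim\sqrt{u\min\{P(s'),\hat P(s')\}}+u,\tag{7}$$
*and for all $t$,*
$$\sum_{k\le t}U_k(x_k,y_k)\lesssim NL_t^2.\tag{8}$$

*Proof.* Bernstein's inequality and its empirical version (Maurer and Pontil, 2009) give the following for $L\ge1$. With probability at least $1-e^{-L}$, the mean of $n$ i.i.d. variables in $[0,1]$ has error $\lesssim\sqrt{vL/n}+L/n$, where $v$ is the smaller of the true and empirical variances.

Apply this with $L=L_n$ to the first $n$ samples of each tuple, for the reward, for $V^*_{h+1}/H$ and for the $S$ next-state indicators. The total failure probability is at most $N(S+2)\sum_ne^{-L_n}\le\delta/2$. Inequalities (6) and (7) are trivial when $u=1$.

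Each tuple is visited at most once per episode. The realized sum of uncertainties in $t$ episodes is therefore at most $N(1+\sum_{n\le t}L_n/n)\lesssim NL_t^2$. Now (5), with $R=H$, gives (8). ∎

We work on this event for the rest of the section. By (7) and the AM–GM inequality, if $|f|\le g\le M$ and $\alpha\in(0,1]$, then
$$|(\hat P-P)f|\le\alpha\min\{Pg,\hat Pg\}+CSMu/\alpha.\tag{9}$$

### 4.4 Proof of Theorem 3.1

**Lemma 4.3.** *Every proposal $(x,y)$ of Algorithm 3 satisfies*
$$\mathrm{NG}(x,y)\le G\lesssim H\sqrt{U(x,y)}+H^2S\,U(x,y).$$

*Proof.* Let $V_h^{x,y}$ be the value function of the pair. Let $V_h^{x,\dagger}$ and $V_h^{\dagger,y}$ be the value functions of $x$ and $y$ against best responses.

**Step 1: The certificate is valid.** We show by backward induction that $\underline V_h\le V_h^{x,\dagger}$ and $V_h^{\dagger,y}\le\overline V_h$. Assume this at step $h+1$, and omit that subscript. Then $V^*$, $V^{x,y}$, $V^{x,\dagger}$ and $V^{\dagger,y}$ all lie in $[\underline V,\overline V]$.

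For $f,f'$ in this interval, $\widehat{\mathrm{Var}}(f-f')\le H\hat PD$. The triangle and AM–GM inequalities give, for any $K>0$,
$$K\sqrt{u\widehat{\mathrm{Var}}f}\le K\sqrt{u\widehat{\mathrm{Var}}f'}+\frac{\hat PD}{2H}+K^2H^2u.\tag{10}$$
Write $f=V^*+(f-V^*)$. Bound the first part by (6), and use (10) to replace the variance of $V^*$ by that of $\overline V$. Bound the second part by (9), with $g=D$ and $\alpha=1/(2H)$. For large $C_0$, the result is
$$|\hat r-r|+|(\hat P-P)f|\le\beta.$$
Hence $\overline Q\ge r+PV^{\dagger,y}$. Since $x_h(s)$ is a best response in $\overline Q$,
$$V_h^{\dagger,y}(s)\le\max_a\mathbb E_{b\sim y_h(s)}\overline Q(h,s,a,b)=\overline V_h(s).$$
The lower bound is symmetric. A Markov policy has a Markov best response among all strategies, so $\mathrm{NG}(x,y)\le D_1(s_1)=G$.

**Step 2: The certificate is bounded by the information.** Let $\sigma^2$ be the variance of $V^{x,y}_{h+1}$ under $P$. Applying (9) to $(V^{x,y}-PV^{x,y})^2$ with $\alpha=1$ gives $\widehat{\mathrm{Var}}\,V^{x,y}\le2\sigma^2+CH^2Su$. Then (10) gives
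$$\beta\le C\sqrt{(1+\sigma^2)u}+CH^2Su+\frac{3\hat PD}{2H}.$$
Also $\overline Q-\underline Q\le\hat PD+2\beta$, and (9) gives $\hat PD\le(1+1/H)PD+CH^2Su$. Therefore
$$D_h(s)\le\mathbb E_{a\sim x_h(s),\,b\sim y_h(s)}\Big[C\sqrt{(1+\sigma^2)u}+CH^2Su+e^{4/H}PD_{h+1}\Big].$$
The law of total variance gives $\mathbb E_{x,y}\sum_h\sigma^2(\xi_h)\le H^2$. Unrolling the recursion and applying Cauchy–Schwarz proves the lemma. ∎

**Lemma 4.4.** *After the warm-up, every Markov pair satisfies $U(x,y)\le(HS)^{-2}$. Among the first $t$ episodes, the number of warm-up episodes is $T_0\lesssim H^4S^3NL_t^2$.*

*Proof.* By (9), for large $C_0$,
$$u+PJ_{h+1}\le C_0H^2Su+(1+1/H)\hat PJ_{h+1}.$$
A sum of uncertainties along an episode is at most $H$. Backward induction thus gives $U(x,y)\le J_1(s_1)$ for every Markov pair. Since $u$ never increases, the first claim follows.

Along the maximizing actions, (9) also gives $J_h\le CH^2Su+(1+1/H)^2PJ_{h+1}$. Thus $J_1(s_1)\lesssim H^2S\,U_k(x_k,y_k)$ in a warm-up episode $k$. Each such episode has $U_k(x_k,y_k)\gtrsim H^{-4}S^{-3}$, and (8) proves the second claim. ∎

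*Proof of Theorem 3.1.* If $T_0\ge t/2$, then $\mathrm{NG}(x_t,y_t)\le H\le2HT_0/t$. This is bounded by the second term in the theorem.

Otherwise, Algorithm 1 has run for at least $t/2$ episodes. In each of them, Lemmas 4.3 and 4.4 give $G_k^2\lesssim H^2U_k(\tilde x_k,\tilde y_k)$. Proposition 2.2 and (8) yield $\mathrm{NG}(x_t,y_t)\lesssim\sqrt{H^2NL_t^2/t}$, which is the first term. ∎

### 4.5 Proof of Theorem 3.2

**The Rate.** By (6) and (7), $r^-\le r\le r^+$ and $\underline P\le P$. The true process can therefore be coupled with the stopped process so that they agree until stopping. After a stop at step $h$, the remaining true reward lies in $[0,H-h]$. Hence $\underline V\le V\le\overline V$ for all strategies.

Moreover, $m\le\min\{1,C_0(\sqrt{Su}+Su)\}\lesssim\sqrt{Su}$. The same coupling and Cauchy–Schwarz give
$$W(x,y)\lesssim H\sqrt S\;\mathbb E_{x,y}\sum_h\sqrt{u(\xi_h)}\le\sqrt{H^3S\,U(x,y)}.$$
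By Lemma 2.3, condition (1) holds with $\Phi=\mathrm{NG}$ and $\kappa\lesssim H^3S$. Proposition 2.2 and (8) give the rate.

**The Computation.** A *controller* is a finite set of nodes, with a designated initial node. Each node $\nu$ carries a step, a state and a mixed action, and has a successor $\nu[a,b,s']$ for every $(a,b,s')$.

The optimal strategies in lines 1 and 2 of Algorithm 2 can be taken to be Markov. They are computed by backward induction with linear programs, and are controllers with at most $HS$ nodes. The next two lemmas compute the responses and keep the controllers small.

Let $\zeta=\eta/(2H+1)$. The *grid* consists of the multiples of $\zeta$ in $[0,H]$. All continuation values under $g^\pm$ lie in $[0,H]$.

**Lemma 4.5.** *A response (2) to a controller with $n$ nodes can be found with $O(nH/\zeta)$ linear programs of size $\mathrm{poly}(S,A,B,H/\zeta)$. It is a controller with $O(nH/\zeta)$ nodes.*

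*Proof.* We treat player 1. For player 2, replace $g^\pm$ in the constraint by $1+(H-h)m-g^\pm$, which replaces the total reward by $H$ minus that reward.

Call the worst-case value of a strategy under the relevant reward $g\in\{g^+,g^-\}$ its *guarantee*. The constraint $\ell(x)\le\lambda$ requires a guarantee of at least some threshold $\tau$. The objective is the total of $g^+-g^-$ against the given controller $y$.

Work backward through the nodes of $y$. For a node $\nu$ at $(h,s)$ and a real number $z$, define $F(\nu,z)$ by the following linear program. Its variables are a distribution $(x_a)$ and numbers $\mu_{abs'}(z')\ge0$ satisfying $\sum_{z'}\mu_{abs'}(z')=x_a$. Here $z'$ ranges over the grid points at which the program for $\nu[a,b,s']$ is feasible. At step $H+1$, only $z'=0$ is allowed, and $F=0$. With $\xi=(h,s,a,b)$, maximize
$$\sum_{a,b}y_\nu(b)\Big[x_a(g^+-g^-)(\xi)+\sum_{s',z'}\underline P(s'\mid\xi)\,\mu_{abs'}(z')\,F(\nu[a,b,s'],z')\Big]$$
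subject to
$$\sum_a\Big[x_ag(\xi)+\sum_{s',z'}\underline P(s'\mid\xi)\,\mu_{abs'}(z')\,z'\Big]\ge z-\zeta\qquad\text{for every }b.$$
The feasible values of $z$ form an interval containing $(-\infty,0]$. On this interval $F(\nu,\cdot)$ is concave and nonincreasing, because $z$ appears only on the right side of the constraints. We solve the program only at grid points.

First, any strategy from $(h,s)$ with guarantee at least $z$ has objective at most $F(\nu,z)$. To see this, let $(x_a)$ be its first move. Put the mass of $\mu_{abs'}$ at the guarantee of its continuation after $(a,b,s')$, rounded down to the grid. The opponent sees $(a,b,s')$ and can minimize separately in each continuation, so the constraints hold. The claim follows by backward induction.

Second, build a controller with nodes $(\nu,z)$. It plays the optimal $(x_a)$. After $(a,b,s')$, it moves to $\nu[a,b,s']$ and replaces $z$ by the mean of $\mu_{abs'}/x_a$, rounded down to the grid. If $x_a=0$, it uses zero. By concavity and monotonicity, this replacement does not decrease the continuation objective. Backward induction shows that the controller has objective at least $F(\nu,z)$ and guarantee at least $z-2\zeta(H+1-h)$.

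Start it at $\max\{\tau,0\}$ rounded down. Its objective is at least the constrained optimum, and its guarantee is at least $\tau-(2H+1)\zeta=\tau-\eta$. ∎

**Lemma 4.6.** *Any pair of controllers can be replaced, in polynomially many operations, by a pair with $O(H^3S/\zeta^2)$ nodes, no smaller width, and optimistic losses larger by at most $\eta$.*

*Proof.* Run both controllers on their product nodes. At each product node, compute three numbers by backward induction: the worst-case value of $x$ in the upper game, the worst-case value of $y$ in the lower game, and the remaining width of the pair.

Group the nodes by step, by state, and by the first two numbers rounded down to the grid. In each group, keep a node of largest remaining width. Redirect every transition, and the initial node, to the kept node of its group.

Each redirection changes the first two numbers by at most $\zeta$ and does not decrease the third. The three backward recursions are monotone and nonexpansive in their continuation values. Hence each loss grows by at most $H\zeta\le\eta$, and the width does not decrease. ∎

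Apply Lemma 4.6 after each adoption, as Lemma 2.3 permits. Episode $t$ then computes $O(\log(2Ht))$ responses, and at most two are composed without compression. All controllers and programs have polynomial size. This completes the proof of Theorem 3.2. ∎

## 5 Conclusion

With observed actions, two players can explore an unknown zero-sum Markov game while their current strategies approach equilibrium at the optimal rate $\tilde O(t^{-1/2})$. They need no reachability assumption and no shared randomness.

Three questions are left open here. The first is whether Markov policies suffice, with polynomial constants, when there is no reachability assumption. The second is whether $AB$ can be replaced by $A+B$. The third is what can be achieved with hidden actions,since our players rely on a common dataset to compute the same proposal.

# Appendices

## A Proof of Theorem 2.4

We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). The first gives, with probability at least $1-\delta/2$ and for all $t$,
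$$\|\hat w_t-w\|_{\Lambda_t}\le\tfrac12\sqrt{\log\det\Lambda_t+2\log(2/\delta)}+\sqrt d\le b_t.$$
The second gives $\sum_{k\le t}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(t+1)$.

On the first event, $\underline V\le V\le\overline V$ in every round. Define
$$U_k(x,y)=\mathbb E_{a\sim x,\,b\sim y}\|\phi(a,b)\|^2_{\Lambda_k^{-1}}.$$
By Jensen's inequality, the width in round $k$ satisfies $W^2\le4b_k^2U_k$. Lemma 2.3 then gives (1) with $\Phi=\mathrm{NG}$ and $\kappa=(56b_t)^2$. Inequality (5), with $R=1$, gives $\sum_{k\le t}U_k(x_k,y_k)\lesssim d\log(4t/\delta)$. Proposition 2.2 completes the proof. ∎

## B Proof of Theorem 3.3

**The Algorithm.** Rounds of Algorithm 1 are now blocks of steps, and policies are mixed state by state. At the start of block $k$, compute the minimax value $\hat V$ of the empirical discounted game, and let $\hat Q=\hat r+\gamma\hat P\hat V$. At each state $s$, run Algorithm 2 with $\eta=1/k$ on the matrices
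$$\hat Q(s,\cdot,\cdot)\pm\frac{C_0\sqrt{Su(s,\cdot,\cdot)}}{1-\gamma}.$$
This gives a stationary proposal and certificates $G_k(s)$. Let $G_k=\max_sG_k(s)$, attained at $s_k$. The block ends once the players have acted at $s_k$.

**Validity of the Certificates.** The reward bound in (6) and inequality (7) hold with probability at least $1-\delta/2$, by the same proof. On this event, $\|\hat P-P\|_1\lesssim\sqrt{Su}$. Hence both $\hat Q$ and $Q'=r+\gamma P\hat V$ lie between the two matrices.

By (3), the values of $\hat Q(s)$ and $Q'(s)$ differ by at most $G_k$, and the proposal has Nash gap at most $G_k$ in $Q'(s)$. The minimax Bellman operator is a $\gamma$-contraction (Shapley, 1953), so $\|\hat V-V^*\|_\infty\le G_k/(1-\gamma)$.

Let $Q^*=r+\gamma PV^*$. The proposal's gap in each matrix $Q^*(s)$ is at most $G_k+2\gamma G_k/(1-\gamma)\le2G_k/(1-\gamma)$. Define
$$\Phi(x,y)=\frac{1-\gamma}2\max_s\mathrm{NG}_{Q^*(s)}\big(x(s),y(s)\big),\qquad U_k(x,y)=\mathbb E_{a\sim x(s_k),\,b\sim y(s_k)}\,u_k(s_k,a,b).$$
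Then $\Phi$ is convex, and Lemma 2.3 gives (1) with $\kappa\lesssim S/(1-\gamma)^2$.

**The Rate per Block.** The quantity $U_k(x_k,y_k)$ is the conditional mean of $u_k$ at the last tuple of block $k$. When a tuple ends a block for the $j$-th time, it had at least $j-1$ visits before that block. Thus (5) gives $\sum_{j\le k}U_j(x_j,y_j)\lesssim SAB\,L_k^2$ for all $k$, except with probability $\delta/4$. By Proposition 2.2,
$$\Phi(x_k,y_k)\lesssim\frac{L_k}{1-\gamma}\sqrt{\frac{S^2AB}k}.$$

If a stationary pair has gap at most $\epsilon$ in every $Q^*(s)$, then $\max_aQ^*(s,a,y(s))\le V^*(s)+\epsilon$. Iterating this inequality gives $V^{\dagger,y}\le V^*+\epsilon/(1-\gamma)$, and the symmetric bound holds for $x$. The discounted Nash gap from every state is therefore at most $4\Phi/(1-\gamma)^2$.

**The Number of Blocks.** Let $M=\lfloor2T_{\rm hit}\rfloor+1$. By Markov's inequality and the Markov property, a block lasts more than $jM$ steps with conditional probability at most $2^{-j}$. Hence, with probability at least $1-\delta/4$, every block $k$ has length at most $M\lceil\log_2(8k^2/\delta)\rceil$.

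Step $t$ then lies in a block $k$ with $t/(T_{\rm hit}L_t)\lesssim k\le t$. Substituting this into the bound on $\Phi$ proves the theorem. ∎
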